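# Marginalising over an Unknown Embedding: Off-Policy Evaluation at a Cost Linear in the KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) by importance weighting typically needs a sample size exponential in the KL divergence $D$ between the target and behaviour policies. Marginalised estimators avoid this cost when they are given an action embedding (MIPS) or the density ratio of the outcome (MR). We determine what can be achieved when neither is given. Suppose the reward depends on a $d$-dimensional action through an unknown linear embedding of fixed dimension, and that this embedding alone has density ratio at most $C$. For Gaussian behaviour policies, we prove that $\tilde O(C(d+D)/\varepsilon^2)$ samples give accuracy $\varepsilon$. This is optimal up to logarithms whenever $D\ge 2\log C$ and $D$ is at least a fixed positive power of $d$. The reward may depend arbitrarily on the context, and the embedding need not be identifiable. Polynomially many samples also suffice for log-concave behaviour policies, whereas a mixture of two Gaussians can force exponential cost. A bounded density ratio of the outcome does not remove the exponential cost either. Finally, under a standard lattice assumption, our guarantee cannot be attained in polynomial time.

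## 1 Introduction

In contextual bandits, OPE estimates the value of a target policy from data logged under a behaviour policy. Inverse Probability Weighting (IPW) [1] and the Doubly Robust (DR) estimator [2] weight each observation by the ratio of the two policies. For high-dimensional actions, the divergence $D$ between the policies usually grows with the dimension, and importance weighting needs about $e^D$ samples [3].

Much of this shift may be irrelevant to the reward. Saito and Joachims [4] therefore weight by the density ratio of a known action embedding. Taufiq, Doucet, Cornish and Ton [5] dispense with the embedding and weight by the density ratio of the outcome. With exact weights, their Marginal Ratio (MR) estimator has no more variance than any valid embedding would give. This raises a question: **can the benefit of a good embedding be obtained from logged data, without being told the embedding or its weights?**

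We answer this question for linear embeddings. Our contributions are the following.

- First, we show that overlap of the outcome distributions is not enough. For general behaviour policies, neither is overlap of an unknown embedding.
- Second, for Gaussian behaviour policies, we construct an estimator for which not knowing the embedding multiplies the sample size by only $d+D$, up to logarithms. We prove a matching lower bound.
- Third, we prove polynomial sample complexity for log-concave behaviour policies. The two policies may be mutually singular.
- Finally, we show that the problem is computationally hard in a regime where it is statistically easy.

## 2 Background

### 2.1 Setup and notation

We observe $n$ independent triples $(x_i,a_i,y_i)$. The context $X$ has an unknown distribution, the action $A\in\mathbb R^d$ is drawn from $\pi^b(\cdot\mid X)$, and the outcome $Y\in[0,1]$ has conditional mean $\mu(X,A)$. Both $\pi^b$ and the target policy $\pi^*$ are known. We take the context space to be countable to avoid measurability questions. No bound depends on it.

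Let $P$ and $Q$ be the laws of $(X,A)$ under $\pi^b$ and $\pi^*$, and put

$$\theta=\int\mu\,dQ,\qquad D=\mathrm{KL}(Q\|P),\qquad R^2=d+\mathbb E_{\pi^*}|A|^2 .$$

We assume $R<\infty$ and wish to estimate $\theta$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. The letter $c$ denotes positive universal constants, which may change from line to line.

Fix $1\le k\le d$, and let $\mathcal G$ be the set of subspaces of $\mathbb R^d$ of dimension at most $k$. We identify a subspace with its orthogonal projection, and write $S\vee S'$ for the span of $S$ and $S'$. Fix $L\ge1$. Let $\mathcal F_S$ consist of the $[0,1]$-valued functions $f(x,a)$ that are $L$-Lipschitz in $a$ and satisfy $f(x,a)=f(x,Sa)$.

**Assumption 2.1 (Hidden embedding).** $\mu\in\mathcal F_{S^*}$ for some unknown $S^*\in\mathcal G$.

The dependence on $x$ is unrestricted. Our bounds involve $L$ only through $\log L$, and Corollary 3.3 removes the Lipschitz condition for Gaussian policies.

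For $C\ge1$ and $\tau\ge0$, call $S$ *$(C,\tau)$-covered* if there is a measure $Q'\le Q$ of mass at least $1-\tau$ under which the law of $(X,SA)$ is at most $C$ times its law under $P$. This holds, for instance, if the density ratio $w_S$ of $(X,SA)$ exceeds $C$ with target probability at most $\tau$.

**Assumption 2.2 (Marginal overlap).** $S^*$ is $(C,\tau)$-covered.

No overlap is required of any other subspace. Estimators may use $k$, $L$, $C$ and $\tau$.

### 2.2 Existing off-policy evaluation methodologies

**IPW and DR.** These use $\rho=\pi^*/\pi^b$, whose second moment under $P$ is at least $e^D$. Without structure on $\mu$, their dependence on this moment is essentially minimax optimal [6].

**MIPS.** Given $S^*$, the Marginalised Inverse Propensity Score estimator [4] averages $w_{S^*}(x_i,a_i)\,y_i$. With weights clipped at $C$, its error is $O(\tau+\sqrt{C/n})$. This is our oracle benchmark.

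**MR.** The estimator of [5] averages $w(y_i)\,y_i$, where $w(y)=p_{\pi^*}(y)/p_{\pi^b}(y)=\mathbb E_{\pi^b}[\rho\mid Y=y]$.

### 2.3 Limitation of existing methodologies

In [5], an unknown $w$ is learned by regressing $\rho$ on $Y$. The variance of $\rho$ then returns as the noise level of that regression. Part (a) below shows that no other method avoids this difficulty. Part (b) shows that our two assumptions are not sufficient for arbitrary behaviour policies.

**Proposition 2.3.** *Let $m\ge3$ and $n\le e^{(m-3)^2/2}$. In each setting below, every estimator has error at least $0.1$ with probability at least $1/4$ on some instance.*

*(a) $\pi^b=\mathcal N(0,1)$ and $\pi^*=\mathcal N(m,1)$, the outcome is binary, $\mu$ is $1$-Lipschitz, and $w\le2$.*

*(b) $\pi^b=\frac12\mathcal N((m,m),I)+\frac12\mathcal N(-(m,m),I)$ and $\pi^*=\mathcal N((m,-m),I)$, and Assumptions 2.1 and 2.2 hold with $k=L=1$, $C=2$ and $\tau=0$.*

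Two natural approaches also fail under Gaussian logging. We cannot first estimate $\mu$ or $S^*$, because contexts need never repeat and $\mu(x,\cdot)$ can change arbitrarily with $x$. Nor can we compare two covered candidates by running MIPS on their span. Two nearly parallel covered lines can span a plane that carries the entire policy shift.

## 3 Hidden Marginal Ratio (HMR) estimator

Until Section 3.1.2, let $\pi^b(\cdot\mid x)=\mathcal N(0,I_d)$. Any policy $\mathcal N(m(x),\sigma(x)^2\Gamma)$ reduces to this case by standardising the actions, with $L$ and $R$ measured in the new coordinates.

The key observation is that two covered embeddings can be balanced simultaneously by small signed weights, even when their span has no overlap. Define

$$\Delta(S,S')=\mathbb E_{\pi^*}\big|\big((S\vee S')-S\big)A\big|^2 .$$

This is the second moment of the target in the directions that $S'$ adds to $S$.

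**Proposition 3.1 (Balancing weights).** *Let $S_1,S_3\in\mathcal G$ be $(C,\tau)$-covered. Let $S_2\in\mathcal G$ satisfy $\Delta(S_1,S_2)\le\Lambda$ and $\Delta(S_3,S_2)\le\Lambda$. There are functions $v_1,v_2$, depending on $a$ only through $S_1\vee S_2\vee S_3$, with*

$$\|v_1\|,\ \|v_2\|\le K:=c\sqrt{C(\Lambda+k+\log C)},$$

*such that all $f_i\in\mathcal F_{S_i}$ satisfy*

$$\Big|\int(f_1-f_3)\,dQ-\langle v_1,f_1-f_2\rangle-\langle v_2,f_2-f_3\rangle\Big|\le2\tau .$$

**Intuition.** Suppose two functions of different projections, at angle $\alpha$, agree to within $\eta$ under $P$. Both are then close to a function whose gradient has size $\eta/\alpha$. Under $Q$, the two projections differ by an amount proportional to $\alpha$, so the angle cancels. Optimal transport moves one projected law to the other without the density ratio ever exceeding $C$.

**Construction.** We use the empirical distribution of the contexts in place of the true one, and $100\tau$ in place of $\tau$. Then $P$, $Q$, $R$, $\Delta$ and the covered subspaces are all known. Write $(f\circ O)(x,a)=f(x,Oa)$. There are three steps, specified fully in Appendix A.3.

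1. Put $\Lambda=200kR^2/d$. Take a fine finite net of the triples to which Proposition 3.1 applies, and collect their functions $v_1/K$ and $v_2/K$ in a set $\mathcal H_0$. Define the rotation-invariant seminorm
$$\|f\|_*=\sup\{|\langle f\circ O,h\rangle|:\ h\in\mathcal H_0,\ O\text{ orthogonal}\}.$$
2. Rotate the logged actions at random, fit a model by matching moments, and rotate back. This gives $\hat S\in\mathcal G$ and $\hat f\in\mathcal F_{\hat S}$ such that $\|\hat f-\mu\|_*\le\eta=\tilde O(\sqrt{dk/n})$ with probability at least $0.99$.
3. Let $\mathcal C$ be the set of pairs $(S,f)$ with $S\in\mathcal G$ covered, $f\in\mathcal F_S$, $\Delta(S,\hat S)\le\Lambda$ and $\|f-\hat f\|_*\le\eta$. Output
$$\hat\theta_{\mathrm{HMR}}=\sup_{(S,f)\in\mathcal C}\int f\,dQ,$$
or $0$ if $\mathcal C$ is empty.

### 3.1 Theoretical analysis

**Theorem 3.2 (Main result).** *Let the behaviour policy be standard Gaussian, and let Assumptions 2.1 and 2.2 hold. With probability at least $0.9$,*

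$$|\hat\theta_{\mathrm{HMR}}-\theta|\le c\,\tau+c\,k\sqrt{\frac{C\,R^2\,\log(2C)\,\log(2LRn)}{n}} .$$

*Moreover, $R^2\le3d+4D$.*

Taking the median over $O(\log(1/\delta))$ disjoint subsamples raises the confidence to $1-\delta$.

**Intuition.** Only $\exp(\tilde O(dk))$ linear functionals of $\mu$ have to be estimated, so the complexity of $\mu$ itself plays no role. The random rotation makes the error of $\hat S$ isotropic. That error therefore sees only the average second moment $R^2/d$ of the target, and this cancels the factor $d$ in $\eta^2$.

**Corollary 3.3 (Arbitrary measurable rewards).** *Let $n\ge2$, and suppose also that $\pi^*(\cdot\mid x)=\mathcal N(m(x),\Sigma(x))$ with $\Sigma(x)\succeq s^2I$ for some $s\in(0,1]$. Then the bound of Theorem 3.2, with $L=n/s$, is attainable without any Lipschitz condition on $\mu$.*

For example, let $\Sigma(x)=I$ and $|S^*m(x)|\le1$. Then $S^*$ is covered with $\log C=\frac12+\sqrt{2\log(1/\tau)}$. Accuracy $\varepsilon$ thus requires $\tilde O(k^2(d+D))\,\varepsilon^{-2-o(1)}$ samples, while the IPW weights have second moment at least $e^{2D}$.

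#### 3.1.1 Comparison with the best possible estimator

**Theorem 3.4 (Lower bound).** *Let $k\ge2$, $d\ge4$, $L\ge C\ge4$, $\tau\in(0,1]$ and $D\ge2\log C$. There is a Gaussian target policy, with divergence at most $D$ from $\mathcal N(0,I_d)$, for which the following holds. For every estimator and each bound below, some instance satisfying Assumptions 2.1 and 2.2 has error at least that bound with probability at least $1/4$:*

*(a) $c\min\{1,\sqrt{CD/n}\}$;*

*(b) $c_J\log^{-J/2}(2/\tau)\min\{1,\sqrt{Cd/n}\}$, for any integer $J\ge2$ with $D^J\ge d$. Here $c_J>0$ depends only on $J$.*

Fix $k\ge2$ and $J$, and take $\tau=1/n$. In the range of Theorem 3.4, the minimax error over targets of divergence at most $D$ is then

$$\min\Big\{1,\sqrt{C(d+D)/n}\Big\}$$

up to logarithmic factors. Compared with the oracle MIPS rate $\sqrt{C/n}$, learning the embedding costs a factor $d+D$ in sample size.

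#### 3.1.2 Log-concave behaviour policies

A distribution is *isotropic* if it has mean zero and identity covariance.

**Theorem 3.5.** *Suppose every $\pi^b(\cdot\mid x)$ is isotropic and log-concave, and let Assumptions 2.1 and 2.2 hold. For each $\varepsilon\in(0,1)$, there is an estimator with error at most $c(\tau+\varepsilon)$ with probability at least $0.9$, provided*

$$n\ge C^4k^5dR^2\varepsilon^{-4}\log(2LRn).$$

After an affine change of coordinates, this covers uniform exploration on any convex body, as well as truncated Gaussian and Laplace exploration. Log-concavity cannot be dropped. Making the example of Proposition 2.3(b) isotropic leaves $L$ and $R$ of order at most $m$, while its sample complexity remains exponential in $m^2$.

#### 3.1.3 Computational cost

The HMR estimator searches an exponentially large net. The next result shows that polynomial time should not be expected in general.

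**Proposition 3.6.** *Let $\omega=\sqrt{8\pi d}$, $\pi^b=\mathcal N(0,I_d)$ and $\pi^*=\mathcal N(0,\omega^{-2}I_d)$, with $k=1$, $C=L=\omega$ and $\tau=0$. Then $\tilde O(d^{3/2})$ samples suffice for error $0.1$ with probability $0.9$. An estimator achieving this accuracy in time polynomial in $d$ would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.*

### 3.2 Application to causal inference

Let $A$ be a multivariate treatment assigned by a known mechanism $\pi^b$. The contrast between two stochastic interventions is a difference of policy values. Theorems 3.2 and 3.5 estimate it with positivity required only for the unknown active part $S^*A$ of the treatment.

If $Y$ is independent of $A$ given $(X,S^*A)$, then every $[0,1]$-valued function $\phi(Y)$ has the same embedding. For Gaussian policies, Corollary 3.3 therefore estimates $\mathbb E_{\pi^*}\phi(Y)=\mathbb E_{\pi^b}[w(Y)\phi(Y)]$ for any fixed $\phi$. In this sense, a hidden embedding makes the marginal ratio of [5] learnable at polynomial cost.

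## 4 Related Work

Several methods learn embeddings for MIPS, by predicting rewards [7] or by optimising proxies for bias and variance [8, 9]. To our knowledge, none has a sample-complexity guarantee that assumes overlap only for the true embedding.

In causal inference, overlap is known to be restrictive in high dimensions [10]. Luo, Zhu and Ghosh [11] weaken it through sufficient dimension reduction, in an asymptotic analysis that estimates both the subspace and the regression function. Clivio et al. [12] show that prognostic scores have the best overlap among a family of valid scores in Gaussian single-index models. Our bounds are non-asymptotic and require neither object to be estimable.

Proposition 3.1 is closest to the inequality of Dong and Ma [13] for additive models with matching Gaussian marginals. For two projections at angle $\alpha$, their bound on the ratio of squared errors grows like $\alpha^{-2}$. An unknown embedding forces us to treat all angles, and our bound on the difference of means is uniform in the angle. Kalavasis, Zadik and Zampetakis [14] obtain transfer without bounded density ratios for low-degree polynomials.

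Several of our tools are borrowed. Lemma A.1 is a weighted form of Loeper's inequality [15] and rests on McCann's displacement interpolation [16]. The fitting step is a minimum-distance method [17], related to multiaccuracy [18] and minimax balancing weights [19]. Estimating a functional over a union of convex models by pairwise comparison follows Juditsky and Nemirovski [20]. Theorem 3.4(b) adapts the hidden-direction construction of [21]. Proposition 3.6 uses the hardness theorem of [22] and its connection with cosine regression [23].

## 5 Discussion

Under Gaussian logging, marginalising over an unknown linear embedding has a cost linear in the KL divergence between the policies. The condition that makes this possible is overlap of the embedding. Overlap of the outcome is not sufficient.

**Limitations.** We assume known policies and an exactly linear embedding. Our upper and lower bounds on the sample size differ by $k^2$ and by logarithms. We prove that the term $d$ is necessary only when $D$ is at least a power of $d$. The exponents in Theorem 3.5 are not claimed to be sharp. The results are information-theoretic, and we report no experiments.

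**Future work.** The hard instance in Proposition 3.6 has a target with very small variance. Efficient estimators may exist when the target only shifts the mean of the behaviour policy.

## A Proofs of the upper bounds

Throughout, $\gamma$ is the standard Gaussian measure of the relevant dimension, and $G\sim\gamma$ is independent of everything else.

### A.1 A transport inequality

**Lemma A.1.** *Let $q$ be an integrable log-concave function on $\mathbb R^j$, and let $M\succeq0$. On a finite measure space, let $U_0,U_1$ be random vectors whose laws $\nu_0,\nu_1$ have densities at most $q$. Suppose $Z\ge0$ satisfies $|\xi\cdot(U_0-U_1)|\le Z(\xi^\top M\xi)^{1/2}$ for all $\xi$. Then every bounded Lipschitz $F$ satisfies*

$$\Big|\int F\,d(\nu_0-\nu_1)\Big|\le\|Z\|_2\Big(\int(\nabla F^\top M\nabla F)\,q\Big)^{1/2}.$$

*Proof.* By mollification and dominated convergence, we may take $F$ smooth. Replacing $M$ by $M+sI$ and letting $s\downarrow0$, we may take $M$ invertible. The change of variable $a\mapsto M^{-1/2}a$ then reduces to the case $M=I$, where $|U_0-U_1|\le Z$.

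Let $T$ be the Brenier map from $\nu_0$ to $\nu_1$. By optimality, $\int|Ta-a|^2d\nu_0\le\|Z\|_2^2$. Put $T_t=(1-t)\mathrm{Id}+tT$, and let $\nu_t$ be the image of $\nu_0$ under $T_t$. McCann [16] shows that each $\nu_t$ has a density. He also shows that, $\nu_0$-almost everywhere, $\nabla T$ is positive definite and

$$\nu_t(T_ta)\,\det\big((1-t)I+t\nabla T(a)\big)=\nu_0(a).$$

The determinant is at least $(\det\nabla T(a))^t$. Hence

$$\nu_t(T_ta)\le\nu_0(a)^{1-t}\nu_1(Ta)^t\le q(a)^{1-t}q(Ta)^t\le q(T_ta),$$

so $\nu_t\le q$. Now apply Cauchy–Schwarz to

$$\int F\,d(\nu_1-\nu_0)=\int_0^1\!\!\int\nabla F(T_ta)\cdot(Ta-a)\,d\nu_0(a)\,dt.\qquad\square$$

### A.2 Proof of Proposition 3.1

Let $u_1Q$ and $u_3Q$, with $0\le u_i\le1$, be the measures showing that $S_1$ and $S_3$ are covered. The measure $Q'=\min(u_1,u_3)Q$ has mass at least $1-2\tau$ and satisfies both marginal bounds.

Let each $f_i$ be bounded and Lipschitz in $a$, with $f_i(x,a)=f_i(x,S_ia)$. We claim that

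$$\Big|\int(f_1-f_3)\,dQ'\Big|\le c\sqrt{C(\Lambda+k+\log C)}\,\big(\|f_1-f_2\|+\|f_2-f_3\|\big).\tag{1}$$

The pairs $(f_1-f_2,f_2-f_3)$ form a linear subspace of $L^2(P)^2$. By (1), the integral defines a bounded linear functional on this subspace. Its Riesz representative $(v_1,v_2)$ lies in the closure of the subspace, so it depends on $a$ only through $S_1\vee S_2\vee S_3$. For $[0,1]$-valued functions, replacing $Q'$ by $Q$ costs at most $2\tau$. Thus (1) implies the proposition.

To prove (1), fix a context $x$. In Steps 1 and 2, norms of functions are taken in $L^2(\gamma)$, and $Q'_x=\min(u_1,u_3)(x,\cdot)\,\pi^*(\cdot\mid x)$. Put $r_x=\|f_1-f_2\|+\|f_2-f_3\|$.

**Step 1: a smooth approximation.** Let $\Pi_if(a)=\mathbb Ef(S_ia+(I-S_i)G)$. This is the orthogonal projection of $L^2(\gamma)$ onto the functions of $S_ia$. Put

$$F=\Pi_2\Pi_1\Pi_3\Pi_1\Pi_2f_2,\qquad N=S_2S_1S_3S_1S_2,\qquad M=I-N.$$

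The matrix $N$ is symmetric, with eigenvalues $\lambda_j\in[0,1]$. Each $\Pi_i$ preserves $\gamma$, so $F(a)=\mathbb Ef_2(Na+(I-N^2)^{1/2}G)$. In particular, $F$ is bounded and Lipschitz.

In an eigenbasis of $N$, expand $f_2=\sum_\alpha c_\alpha H_\alpha$ in orthonormal Hermite polynomials. Then $F=\sum_\alpha\lambda^\alpha c_\alpha H_\alpha$, where $\lambda^\alpha=\prod_j\lambda_j^{\alpha_j}$. By Pythagoras,

$$\sum_\alpha(1-\lambda^\alpha)c_\alpha^2=\|f_2\|^2-\|\Pi_3\Pi_1f_2\|^2=\|f_2-\Pi_1f_2\|^2+\|\Pi_1f_2-\Pi_3\Pi_1f_2\|^2 .$$

The first norm on the right is at most $\|f_2-f_1\|$. The second is at most $\|\Pi_1f_2-f_3\|\le r_x$. So the sum is at most $2r_x^2$, and $\|f_2-F\|^2\le2r_x^2$.

Next, $\sum_j\alpha_j(1-\lambda_j)\le\log(1/\lambda^\alpha)$, and $s^2\log(1/s)\le1-s$ on $[0,1]$. Therefore

$$\int\nabla F^\top M\nabla F\,d\gamma=\sum_\alpha\lambda^{2\alpha}c_\alpha^2\sum_j\alpha_j(1-\lambda_j)\le2r_x^2 .\tag{2}$$

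**Step 2: a coupling.** Under $Q'_x\otimes\gamma$, put $U_i=S_iA+(I-S_i)G$ for $i=1,3$. Their laws satisfy $\nu_i\le C\gamma$. Moreover, $f_i(U_i)=f_i(A)$ and $U_1-U_3=(S_1-S_3)(A-G)$.

For every $\xi$, Pythagoras gives

$$\xi^\top M\xi=|\xi-S_2\xi|^2+|S_2\xi-S_1S_2\xi|^2+|S_1S_2\xi-S_3S_1S_2\xi|^2 .$$

Hence $\xi$ is within distance $(3\xi^\top M\xi)^{1/2}$ of each of the three subspaces. The vector $(S_i-S_2)\xi$ therefore has length at most $2(3\xi^\top M\xi)^{1/2}$, and it lies in $T_i:=S_i\vee S_2$. It follows that Lemma A.1 applies to $U_1,U_3$, with $q$ equal to $C$ times the Gaussian density and

$$Z=2\sqrt3\,\big(|T_1(A-G)|+|T_3(A-G)|\big).$$

Let $\kappa_x^2=\sum_{i=1,3}\int|T_i(A-G)|^2\,d(Q'_x\otimes\gamma)$, so that $\|Z\|_2^2\le24\kappa_x^2$. Write

$$\int(f_1-f_3)\,dQ'_x=\int(f_1-F)\,d\nu_1+\int F\,d(\nu_1-\nu_3)+\int(F-f_3)\,d\nu_3 .$$

In absolute value, the outer terms total at most $\sqrt C(\|f_1-F\|+\|F-f_3\|)\le4\sqrt C\,r_x$. Lemma A.1 and (2) bound the middle term. Thus

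$$\Big|\int(f_1-f_3)\,dQ'_x\Big|\le\sqrt C\,(4+7\kappa_x)\,r_x .\tag{3}$$

**Step 3: averaging over contexts.** Use $|u|^2\le t+4e^{(|u|^2-t)/4}$ with $t=4\log C+2k$. The marginal bound and $\mathbb Ee^{|S_iG|^2/4}\le2^{k/2}$ give

$$\int|S_iA|^2\,dQ'_x\le4\log C+2k+4 .$$

Also $|T_iA|^2=|S_iA|^2+|(T_i-S_i)A|^2$ and $\mathbb E|T_iG|^2\le2k$. Hence $\mathbb E\kappa_X^2\le2(\Lambda+4\log C+4k+4)$. Averaging (3) and applying Cauchy–Schwarz proves (1). $\square$

### A.3 Proof of Theorem 3.2

The variational formula for KL divergence gives

$$\tfrac14\mathbb E_{\pi^*}|A|^2\le D+\log\mathbb Ee^{|G|^2/4}=D+\tfrac d2\log2 .$$

So $R^2\le3d+4D$. We turn to the error bound.

**Conditioning on the contexts.** Define $P_n,Q_n,R_n,\theta_n$ using the empirical distribution of the contexts. If $uQ$ shows that $S^*$ is covered, its marginal bound holds context by context. Thus $uQ_n$ satisfies the same bound relative to $P_n$, and its expected missing mass is at most $\tau$. By the Markov and Chebyshev inequalities, with probability at least $0.97$,

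- $S^*$ is $(C,100\tau)$-covered for $(P_n,Q_n)$;
- $R_n\le10R$;
- $|\theta_n-\theta|\le5/\sqrt n$.

We condition on such contexts and write $P,Q,R,\tau$ for $P_n,Q_n,R_n,100\tau$. The observations remain independent, and $\frac1n\sum_i\mathbb E[y_ih(x_i,a_i)]=\langle\mu,h\rangle$. This reduction and the next lemma hold for any behaviour policy.

**Lemma A.2 (Moment matching).** *Let $\mathcal H$ be a finite nonempty subset of the unit ball of $L^2(P)$, and put $\ell=\log(200|\mathcal H|)$. Let $\mathcal F$ be any class of $[0,1]$-valued functions. There is an estimator $\tilde f$, taking finitely many values in $\mathcal F$, such that for every $\mu\in\mathcal F$, with probability at least $0.99$,*

$$\max_{h\in\mathcal H}|\langle\tilde f-\mu,h\rangle|\le9\sqrt{\ell/n}.$$

*Proof.* Let $\hat m_h$ be the average of $y_ih(x_i,a_i)$ with $h$ clipped to $[-b,b]$, where $b=\sqrt{n/\ell}$. Its bias is at most $\|h\|^2/b\le\sqrt{\ell/n}$. By Bernstein's inequality, it is within $3\sqrt{\ell/n}$ of its mean except with probability $2e^{-\ell}$. So with probability at least $0.99$, we have $|\hat m_h-\langle\mu,h\rangle|\le4\sqrt{\ell/n}$ for all $h$.

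The vectors $(\langle f,h\rangle)_{h\in\mathcal H}$, for $f\in\mathcal F$, form a bounded set. Choose finitely many $f\in\mathcal F$ whose vectors are $\sqrt{\ell/n}$-dense in this set for the maximum norm. Among them, let $\tilde f$ minimise $\max_h|\langle f,h\rangle-\hat m_h|$. The minimum is at most $5\sqrt{\ell/n}$, and the triangle inequality finishes the proof. $\square$

**Step 1: the nets.** Put $\delta=1/(LRn)$. Every subset of the unit ball of an $N$-dimensional normed space has a $\delta$-net of at most $(3/\delta)^N$ of its own points. Every $S\in\mathcal G$ equals $BB^\top$ for some $B\in\mathbb R^{d\times k}$ of operator norm at most one, and $B\mapsto BB^\top$ is $2$-Lipschitz on that ball.

Call a triple *admissible* if it satisfies the hypotheses of Proposition 3.1 with $\Lambda=200kR^2/d$. We can therefore choose at most $(3/\delta)^{3dk}$ admissible triples such that every admissible triple is within $2\delta$ of one of them, componentwise in operator norm. These define $\mathcal H_0$.

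Each $h\in\mathcal H_0$ has the form $\bar h(x,W^\top a)$, where $W$ has at most $3k$ orthonormal columns. Its rotations are the functions $h_V=\bar h(x,V^\top a)$, where $V$ ranges over matrices of the same shape with orthonormal columns. With $G'$ a further standard Gaussian vector,

$$\langle f,h_V\rangle=\mathbb E\big[\bar h(X,G')\,f\big(X,VG'+(I-VV^\top)G\big)\big].$$

If $f$ is $L$-Lipschitz, moving $V$ by $\delta$ in operator norm changes this by at most $3L\delta\sqrt d\le3/n$. Let $\mathcal H$ contain $h_V$ for every $h\in\mathcal H_0$ and every $V$ in a $\delta$-net. Then $|\mathcal H|\le2(3/\delta)^{6dk}$, so $\ell\le c\,dk\log(2LRn)$. All $f,f'\in\mathcal F:=\bigcup_{S\in\mathcal G}\mathcal F_S$ satisfy

$$\|f-f'\|_*\le\max_{h\in\mathcal H}|\langle f-f',h\rangle|+6/n .\tag{4}$$

Set $\eta=15\sqrt{\ell/n}$.

**Step 2: the pilot fit.** Replace each $y_i$ by an independent Bernoulli variable with mean $y_i$. This preserves $\mu$, and now $\mu$ determines the law of the data.

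Draw a Haar orthogonal matrix $O$. Given $O$, the sample $(x_i,O^\top a_i,y_i)$ has standard Gaussian actions and regression function $\mu\circ O\in\mathcal F$. Applied to this sample, Lemma A.2 returns $\tilde f\in\mathcal F_{\tilde S}$, where one subspace $\tilde S$ is fixed in advance for each possible output. Put $\hat f=\tilde f\circ O^\top$ and $\hat S=O\tilde SO^\top$. By (4) and rotation invariance, with probability at least $0.99$,

$$\|\hat f-\mu\|_*=\|\tilde f-\mu\circ O\|_*\le\eta .\tag{5}$$

Let $U$ be an orthogonal matrix that fixes $S^*$ pointwise. Replacing $(O,a_1,\dots,a_n)$ by $(UO,Ua_1,\dots,Ua_n)$ preserves the joint law of $O$ and the data. It leaves every $O^\top a_i$ unchanged and sends $\hat S$ to $U\hat SU^\top$. So $\hat S$ and $U\hat SU^\top$ have the same law.

The matrix $\mathbb E[(S^*\vee\hat S)-S^*]$ thus commutes with every such $U$, vanishes on $S^*$, and has trace at most $k$. It must equal $\beta(I-S^*)$, where $\beta\le1$ and $\beta(d-k)\le k$. These two inequalities give $\beta\le2k/d$. Hence $\mathbb E\Delta(S^*,\hat S)\le2kR^2/d$, and with probability at least $0.99$,

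$$\Delta(S^*,\hat S)\le\Lambda .\tag{6}$$

**Step 3: every remaining model has nearly the correct value.** Assume (5) and (6), so that $(S^*,\mu)\in\mathcal C$. For any $(S,f)\in\mathcal C$, the triple $(S^*,\hat S,S)$ is admissible. Choose $(S_1,S_2,S_3)$ in the net within $2\delta$ of it, and put

$$f_1=\mu(x,S_1a),\qquad f_2=\hat f(x,S_2a),\qquad f_3=f(x,S_3a).$$

Then $f_i\in\mathcal F_{S_i}$. Each differs from its original by at most $2L\delta|a|$, hence by at most $2/n$ in both $L^1(Q)$ and $L^2(P)$. Proposition 3.1 gives

$$\Big|\int(\mu-f)\,dQ\Big|\le2\tau+4/n+2K(\eta+4/n).$$

The same bound holds for $|\hat\theta_{\mathrm{HMR}}-\int\mu\,dQ|$. (This supremum over a Borel family of pairs is universally measurable.) Since $K^2\le c\,Ck(R^2/d)\log(2C)$, undoing the conditioning gives the stated bound. The total failure probability is at most $0.05$. $\square$

### A.4 Proof of Corollary 3.3

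Put $r=s/n$ and $\varrho=\sqrt{1-r^2}$. Replace each logged action by $\varrho a_i+rG_i$, with independent standard Gaussian $G_i$. The new actions are standard Gaussian, and the new regression function is $\tilde\mu(x,a)=\mathbb E\mu(x,\varrho a+rG)$. It is $(1/r)$-Lipschitz and depends on $a$ only through $S^*a$.

Theorem 3.2 therefore estimates $\int\tilde\mu\,dQ=\int\mu\,d\tilde Q$, where $\tilde Q$ has conditional laws $\mathcal N(\varrho m(x),\varrho^2\Sigma(x)+r^2I)$. The eigenvalues of $\Sigma^{-1}(\varrho^2\Sigma+r^2I)$ have the form $1+u$ with $|u|\le n^{-2}$. Using $u-\log(1+u)\le u^2$ and $1-\varrho\le r^2$ in the Gaussian KL formula gives $\mathrm{KL}(\tilde Q\|Q)\le R^2/(2n^4)$. By Pinsker's inequality, the added bias is at most $R/(2n^2)$, which the bound absorbs. $\square$

### A.5 Proof of Theorem 3.5

Condition on the contexts as in A.3. We first show that for covered $S_1,S_3\in\mathcal G$ there is a function $v$, with $\|v\|\le K':=cC^2k^2R/\varepsilon$, such that

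$$\Big|\int(f_1-f_3)\,dQ-\langle v,f_1-f_3\rangle\Big|\le2\tau+\varepsilon\qquad(f_i\in\mathcal F_{S_i}).\tag{7}$$

Take $Q'$ as in A.2 and fix $x$. Project all actions onto $V=S_1\vee S_3$, which has dimension $j\le\min(d,2k)$. We may assume $j\ge1$, since otherwise $v=1$ works. The projected behaviour density $p$ is isotropic and log-concave. By [24, Theorem 5.14], there is a universal $c_0>0$ such that $p(z)\ge e^{-c_0j}\sup p$ whenever $|z|\le1/9$.

**Step 1: shrinking the behaviour density.** Put $t=\varepsilon/(4(c_0+1)Ck)$, $\sigma=t/9$ and $q(a)=e^{-c_0jt}p(a/(1-t))$. Then $q$ is log-concave, and

$$\int q=e^{-c_0jt}(1-t)^j\ge1-\varepsilon/(2C).$$

Write $a+z=(1-t)\frac a{1-t}+t\frac zt$. Log-concavity of $p$ gives

$$q(a)\le p(a+z)\qquad(|z|\le\sigma).\tag{8}$$

Let $q_i\le p_i$ be the marginals of $q$ and $p$ on $S_i$. Multiply $Q'_x$ by $\prod_{i=1,3}(q_i/p_i)(S_ia)$ to obtain $Q''_x$. This removes mass at most $\sum_iC\int(p_i-q_i)\le\varepsilon$. The marginal of $Q''_x$ on $S_i$ is at most $Cq_i$.

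**Step 2: a coupling.** Given $A\sim Q''_x$, draw $U_i$ from $q$ conditioned on $S_iU_i=S_iA$. Its law satisfies $\nu_i\le Cq$, and $U_i-A$ is orthogonal to $S_i$. Lemma A.1 therefore applies with the function $Cq$, the matrix $M=(I-S_1)+(I-S_3)$, and $Z^2=|U_1-A|^2+|U_3-A|^2$. Here

$$\|Z\|_2^2\le4Cj+4\,\mathbb E_{\pi^*}[|A|^2\mid X=x].$$

**Step 3: a smooth approximation.** Let $f_1,f_3$ be any bounded Lipschitz functions of the respective projections, and put $g=f_1-f_3$. Let $\phi\propto(\sigma-|z|)_+$ be a probability density on $V\cap S_3^\perp$. Then $\|\nabla\phi\|_{L^1}\le(j+1)/\sigma$. If that space is trivial, take $\phi$ to be a point mass and $\nabla\phi=0$. Define

$$F=f_1*\phi=f_3+g*\phi .$$

The first expression gives $(I-S_1)\nabla F=0$. The second gives $(I-S_3)\nabla F=g*\nabla\phi$. By (8) and Minkowski's inequality,

$$\|F-f_3\|_{L^2(q)}\le\|g\|_{L^2(p)},\qquad\|F-f_1\|_{L^2(q)}\le2\|g\|_{L^2(p)},$$

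$$\Big(\int(\nabla F^\top M\nabla F)\,q\Big)^{1/2}\le\frac{j+1}\sigma\|g\|_{L^2(p)} .$$

The three-term decomposition used for (3) now yields

$$\Big|\int g\,dQ''_x\Big|\le\sqrt C\Big(3+\frac{j+1}\sigma\|Z\|_2\Big)\|g\|_{L^2(p)} .$$

The average of $\|Z\|_2^2$ over contexts is at most $4CR^2$. Hence $|\int g\,dQ''|\le K'\|g\|$. Riesz representation gives $v$, and (7) follows because $Q''$ has mass at least $1-2\tau-\varepsilon$.

**Step 4: estimation.** As in A.3, take a $2\delta$-net of at most $(3/\delta)^{2dk}$ covered pairs. Let $\mathcal H$ contain their functions $v/K'$. Apply Lemma A.2 to the union of $\mathcal F_S$ over covered $S\in\mathcal G$, and output $\int\tilde f\,dQ$.

Approximate $(S^*,\tilde S)$ by a pair in the net, as in Step 3 of A.3. By (7), the error is at most

$$2\tau+\varepsilon+4/n+K'\big(9\sqrt{\ell/n}+4/n\big),\qquad\ell\le c\,dk\log(2LRn).$$

Under the stated condition on $n$, this is at most $c(\tau+\varepsilon)$. Undoing the conditioning changes only the constant. $\square$

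## B Proofs of the lower bounds

All instances have a single context, and outcomes in B.1 and B.2 are Bernoulli. We use Le Cam's method in the following form. Suppose two instances, or two mixtures of instances each with a common value, have values at least $2r$ apart and data laws within total variation $1/2$. Then every estimator errs by at least $r$ with probability at least $1/4$ on one of the instances. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### B.1 Proof of Proposition 2.3

Let $g(t)=\min(1,\max(0,t))$.

(a) Compare $\mu_0=\frac12$ with $\mu_1(a)=\frac12+\frac14g(a-m+3)$. Both take values in $[\frac12,\frac34]$, so $w\le2$. Their values differ by at least $\Phi(2)/4>0.2$. The data laws can be coupled to agree unless some action exceeds $m-3$. This has probability at most $\frac n2e^{-(m-3)^2/2}\le\frac12$.

(b) Compare $\mu_1(a)=g(a_1)$ with $\mu_2(a)=g(a_2)$. Both coordinate axes are $(2,0)$-covered. The first value is at least $\Phi(2)$, and the second is at most $\Phi(-3)$. Under $\pi^b$, the two functions differ with probability at most $2\Phi(1-m)\le e^{-(m-1)^2/2}$. The data laws are therefore within total variation $e^{-2}$. $\square$

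### B.2 Proof of Theorem 3.4

Put $s=2/C\le\frac12$. Let the target have independent coordinates $A_1\sim\mathcal N(0,s^2)$, $A_2\sim\mathcal N(\sqrt D,1)$, and $A_j\sim\mathcal N(0,1)$ for $j\ge3$. Its divergence from $\mathcal N(0,I_d)$ is at most $\log C+D/2\le D$. Note that $D\ge1$. Below, $\epsilon\le1/4$, and every regression function is $C$-Lipschitz with values in $[\frac14,\frac34]$.

**(a)** Let $b_t=e_1\cos t+e_2\sin t$, and let $\alpha=\arcsin(s/\sqrt D)\le2s/\sqrt D$. Define

$$\mu_t(a)=g(b_t\cdot a),\qquad g(u)=\tfrac12+\epsilon\big(\Phi(u/s)-\tfrac12\big).$$

We compare $\mu_0$ with $\mu_\alpha$. Under the target, $b_0\cdot A\sim\mathcal N(0,s^2)$ and $b_\alpha\cdot A\sim\mathcal N(s,v^2)$, where $s^2\le v^2\le2s^2$. Their density ratios with respect to $\mathcal N(0,1)$ are at most $1/s$ and $v^{-1}e^{s^2/(2(1-v^2))}\le e^{1/4}/s$. So both lines are $(C,0)$-covered. The two values differ by at least $\epsilon(\Phi(1/\sqrt3)-\frac12)\ge\epsilon/5$.

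We have $\partial_t\mu_t(a)=g'(b_t\cdot a)\,(b_{t+\pi/2}\cdot a)$, and the two factors are independent under $P$. Hence

$$\|\mu_\alpha-\mu_0\|^2\le\alpha^2\,\mathbb Eg'(G)^2\le\frac{4s^2}D\cdot\frac{\epsilon^2}s=\frac{8\epsilon^2}{CD}.$$

The KL divergence between the data laws is at most $\frac{16}3n$ times this quantity. Take $\epsilon=c\min\{1,\sqrt{CD/n}\}$ with $c$ small, and apply Pinsker's inequality.

**(b)** Let $\psi\ge0$ be a nonzero smooth function supported in $[-1,1]$. Scale it so that $h=\psi^{(J)}/\varphi$ satisfies $|h|,|h'|\le1$. By integration by parts, $h$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree below $J$. Its Hermite expansion then gives, for unit vectors $b$ and $b'$,

$$|\mathbb E\,h(b\cdot G)\,h(b'\cdot G)|\le|b\cdot b'|^J .\tag{9}$$

Put $\kappa=(8\log(2/\tau))^{-1/2}\le\frac12$. Integration by parts also gives

$$|\mathbb Eh(G+\kappa)|=\kappa^J\int\psi(u)e^{\kappa u-\kappa^2/2}\,du\ge c_J\kappa^J .$$

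Let $\beta$ be uniform on the unit vectors whose first two entries vanish and whose other entries are $\pm(d-2)^{-1/2}$. Define

$$b=\frac\kappa{\sqrt D}\,e_2+\sqrt{1-\kappa^2/D}\;\beta,\qquad\mu_\beta(a)=\tfrac12+\epsilon\,e^{-a_1^2/(2s^2)}\,h(b\cdot a).$$

Under the target, $(A_1,b\cdot A)\sim\mathcal N(0,s^2)\otimes\mathcal N(\kappa,1)$. The density ratio of this pair is at most $s^{-1}e^{\kappa\,b\cdot a-\kappa^2/2}$. It exceeds $C$ with target probability at most $\mathbb P(\kappa G>\frac12)\le\tau$. Thus the span of $e_1$ and $b$ is $(C,\tau)$-covered.

All the $\mu_\beta$ have the same value, at distance at least $c_J\epsilon\kappa^J/\sqrt2$ from $\frac12$. We compare their mixture with the instance $\mu\equiv\frac12$, whose embedding is $\{0\}$.

Let $\beta'$ be an independent copy of $\beta$, with corresponding vector $b'$. Since $D^J\ge d$,

$$|b\cdot b'|^J\le\big(1/D+|\beta\cdot\beta'|\big)^J\le2^J\big(1/d+(\beta\cdot\beta')^2\big).$$

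Also $\mathbb Ee^{-G^2/s^2}\le s$. Put $t=2^{J+2}n\epsilon^2s$. By (9), the $\chi^2$ divergence between the two data laws satisfies

$$1+\chi^2=\mathbb E\big(1+4\langle\mu_\beta-\tfrac12,\mu_{\beta'}-\tfrac12\rangle\big)^n\le e^{t/d}\,\mathbb Ee^{t(\beta\cdot\beta')^2}\le e^{t/d}(1-4t/d)^{-1/2}$$

for $t<d/4$. The last step holds because $\beta\cdot\beta'$ is an average of $d-2\ge d/2$ independent signs. If $t\le d/20$, then $\chi^2<0.2$, and the total variation is below $\frac12$. This permits $\epsilon=c_J\min\{1,\sqrt{Cd/n}\}$, which proves the claim. $\square$

### B.3 Proof of Proposition 3.6

Every line is $(\omega,0)$-covered, and $R^2\le2d$. The sample bound follows from Theorem 3.2.

We use the main theorem of Bruna, Regev, Song and Tang [22], with their frequency parameter equal to $2\sqrt d$ and their noise parameter equal to $1/10$. After rescaling, it concerns independent pairs $(A,\vartheta)$ with $A\sim\mathcal N(0,I_d)$, drawn under one of two hypotheses:

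- $\vartheta$ is uniform modulo $2\pi$ and independent of $A$;
- $\vartheta=\omega\,b\cdot A+\sqrt{2\pi}\,G/10$ modulo $2\pi$, for a hidden uniformly random unit vector $b$.

The theorem states that a polynomial-time distinguisher between these hypotheses gives a polynomial-time quantum algorithm for GapSVP and SIVP with polynomial approximation factors.

Set $Y=(1+\cos\vartheta)/2$. Under the first hypothesis, $\mu\equiv\frac12$ and $\theta=\frac12$. Under the second,

$$\mu(a)=\tfrac12+\tfrac12e^{-\pi/100}\cos(\omega\,b\cdot a),\qquad\theta=\tfrac12+\tfrac12e^{-\pi/100-1/2}>0.79 .$$

Both satisfy Assumptions 2.1 and 2.2 with the stated parameters. Comparing an estimate of accuracy $0.1$ with the threshold $0.65$ distinguishes them. $\square$
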